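# Sharp Sample Size Bounds for Stationary Points of Stochastic Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

We study sample average approximation (SAA) of stochastic programs with $m$ decision variables and $n$ strongly monotone linear complementarity constraints. The feasible set and the matrices are bounded, and the objective has a bounded Lipschitz gradient. We show that $O(mn/\gamma^2)$ samples locate the stationary points up to a residual $\gamma$. For $2\le m\le n$, large $n$ and small $\gamma$, this order is optimal among all procedures that locate the whole stationary set. The lower bound holds even if only the right-hand side is random and the complementarity matrix is symmetric and arbitrarily close to the identity. Below this sample size, the SAA program can have spurious local minimizers with high probability although the true objective is linear. For $m=1$ and bounded condition number, a sample size independent of $n$ suffices.

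*Key words:* sample average approximation; complementarity constraints; stationary points; sample complexity

*MSC subject classification:* Primary: 90C15, 90C33; secondary: 62C20

## 1. Introduction.

This paper deals with the stochastic program
$$\min_{x\in\mathscr X}\ \vartheta(x):=\mathbb E[f(x,y(x,\xi),\xi)],\tag{1}$$
where $\mathscr X\subset\mathbb R^m$ and $y(x,\xi)\in\mathbb R^n$ solves the strongly monotone linear complementarity problem
$$0\le y\ \perp\ F(x,y,\xi):=M(\xi)y+A(\xi)x+q(\xi)\ge0.\tag{2}$$
For an independent identically distributed sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1) is
$$\min_{x\in\mathscr X}\ f_N(x):=\frac1N\sum_{i=1}^Nf(x,y(x,\xi^i),\xi^i).\tag{3}$$

Xu and Meng [18] proved that weak generalized Karush-Kuhn-Tucker (GKKT) points of (3), and KKT points of its smoothing, accumulate almost surely only at weak GKKT points of (1). They obtained exponential convergence for global minimizers but no rate for stationary points.

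For global minimizers, the size of the equilibrium problem is immaterial. With Lipschitz constants fixed, $O(m\gamma^{-2}\ln(1/\gamma))$ samples give a $\gamma$-optimal solution, whatever $n$ may be (Shapiro and Xu [12]). However, (3) is nonconvex, and numerical methods generally return stationary points. Since $n$ is often much larger than $m$, we ask whether the stationary point results of [18] also have a finite-sample form that is free of $n$.

Several later works bear on this question. Ralph and Xu [10] obtained exponential rates for stationary points under additional regularity conditions. Foster et al. [7] showed that uniform convergence of nonsmooth gradients must depend on the decision dimension. Ruan [11] proved uniform rates for a class of convex-composite integrands in terms of a Vapnik-Chervonenkis dimension. The closest work is that of Tian and Royset. In [13] they constructed integrands with infinitely many oscillations whose SAA local minimizers converge to a nonstationary point. In [14] they restored consistency under definability and related conditions, by proving convergence in the Lipschitz seminorm. See also Wang et al. [16] on nonsmooth empirical landscapes. To our knowledge, the dependence of the sample size on $n$ has not been determined.

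We establish three results under the normalization in Assumption 2.1, where $\kappa$ bounds the condition number of $M(\xi)$.

First, the stationarity residuals of (1) and (3) differ uniformly by $O(\sqrt{mn/N})$ (Theorem 3.1).

Second, and mainly, the product $mn$ cannot be reduced (Theorem 4.1). Let $2\le m\le n$, $n\ge165$, $\kappa>1$ and $\gamma\le1/20$. We construct a problem on the unit ball with true objective $2\gamma x_m$. For $N\le c\,mn/\gamma^2$, its SAA program has a local minimizer far from the only true weak GKKT point, except with probability exponentially small in $n$. At these sample sizes, no procedure can reliably locate the stationary set of every problem in the class.

Third, the condition $m\ge2$ is necessary. For $m=1$, a sample size depending only on $\kappa$ and $\gamma$ suffices (Theorem 5.1).

Several devices are borrowed. An oscillating kink that reads random bits appears in [13], and the passage from gradient selections to subdifferentials appears in [11, 14]. Exponentially long complementarity paths go back to Murty [9]. Bit extraction and the counting of polyhedral pieces are standard in learning theory; see Bartlett et al. [2] and, for solutions of parametric quadratic programs, Balcan et al. [1]. Symmetric networks with weak feedback were used by Xie and Seung [17], and the second moment method for testing is classical (Ingster and Suslina [8]).

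Section 2 contains preliminaries. The upper bound is proved in §3, the lower bounds in §4, and the scalar case in §5. One entropy estimate is deferred to the appendix.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $z_+$ for the componentwise positive part, $\mathbb H$ for the Hausdorff distance, $\partial$ for the Clarke subdifferential, and $\mathcal N_{\mathscr X}$ for the normal cone. The letter $C$ denotes absolute constants whose value may change. We put $v(x,\xi):=f(x,y(x,\xi),\xi)$ and $U:=\{x:\|x\|<2\}$. All data are Borel measurable, and the probability space is complete.

**2.1. The implicit function.** We work with the following class of problems.

**Assumption 2.1.** *The set $\mathscr X$ is a nonempty closed convex subset of the unit ball, and $\mathbb E|v(0,\xi)|<\infty$. For every $\xi$,*

(a) *$z^TM(\xi)z\ge\|z\|^2$ for all $z$, $\|M(\xi)\|\le\kappa$, and $\|A(\xi)\|\le1$;*

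(b) *the gradient of $f(\cdot,\cdot,\xi)$ has norm at most $1$ and is $1$-Lipschitz.*

Under (a), problem (2) has a unique solution (Cottle et al. [5]). Let $\tau(x,\xi)\in\{-,0,+\}^n$ be the sign vector of $y-F$ at that solution.

**Lemma 2.1.** *Let Assumption 2.1 hold and fix $\xi$. Then*

(i) *$y(\cdot,\xi)$ is $1$-Lipschitz;*

(ii) *$\tau(\cdot,\xi)$ is determined by the signs of $n2^n$ affine functions of $x$. Outside finitely many hyperplanes it is locally constant, and $\nabla_xy$ equals a matrix $Y_\tau$ that depends only on $\tau$ and $\xi$ and satisfies $\|Y_\tau\|\le1$;*

(iii) *for fixed $M$, $A$ and $x$, the vectors $q$ for which $\tau$ has a zero entry form a Lebesgue null set;*

(iv) *$\|(I-D+DM)^{-1}\|\le1+\kappa$ for every diagonal $D$ with diagonal entries in $[0,1]$.*

**Proof.** Part (i). The increments between two solutions satisfy $\Delta y^T\Delta F\le0$. Hence $\|\Delta y\|^2\le\Delta y^TM\Delta y\le\|\Delta y\|\|\Delta x\|$.

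Parts (ii) and (iii). For $S\subset\{1,\dots,n\}$, solve the equations $F_i=0$ for $i\in S$ and $y_i=0$ for $i\notin S$. Let $u^S$ be the resulting value of $y-F$. It is an invertible linear function of $Ax+q$. It gives the solution of (2) exactly when it is nonnegative on $S$ and nonpositive elsewhere, and at least one $S$ qualifies. This proves (iii) and the assertions about $\tau$. For $S=\{i:\tau_i=+\}$, the matrix $Y_\tau$ has rows $-M_{SS}^{-1}A_S$ on $S$ and zero rows elsewhere, and $\|M_{SS}^{-1}\|\le1$.

Part (iv). If $(I-D+DM)z=w$, then $z-w=D(z-Mz)$ and $Mz-w=(D-I)(z-Mz)$. Thus $(z-w)^T(Mz-w)\le0$, which gives $\|z\|^2\le(1+\kappa)\|w\|\|z\|$. □

**2.2. GKKT conditions and sample size.** Define the residual and the approximate stationary set by
$$R(x):=\operatorname{dist}(0,\partial\vartheta(x)+\mathcal N_{\mathscr X}(x)),\qquad \mathscr S_\gamma:=\{x\in\mathscr X:R(x)\le\gamma\}.$$
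Define $R_N$ in the same way from $f_N$. Let $\Delta_N$ be the Lipschitz constant of $f_N-\vartheta$ on $U$. The sum rule (Clarke [4, Proposition 2.3.3]) gives
$$|R_N(x)-R(x)|\le\mathbb H(\partial f_N(x),\partial\vartheta(x))\le\Delta_N,\qquad x\in\mathscr X.\tag{4}$$

Let $\mathscr D$ consist of the diagonal matrices with $D_{ii}=1$, $D_{ii}=0$ or $D_{ii}\in[0,1]$ according as $\tau_i(x,\xi)$ is $+$, $-$ or $0$. Put
$$\mathscr G(x,\xi):=\operatorname{conv}\{\nabla_xf-\nabla_yf\,(I-D+DM)^{-1}D'A:\ D,D'\in\mathscr D\},$$
with the gradients evaluated at $(x,y(x,\xi),\xi)$. This is the convexified mapping of [18] for the equation $\min(y,F)=0$, with generalized Jacobians taken row by row. The *weak GKKT condition* is $0\in\mathbb E[\mathscr G(x,\xi)]+\mathcal N_{\mathscr X}(x)$. If $\tau(x,\xi)$ has no zero entry, then $\mathscr G(x,\xi)=\{\nabla_xv(x,\xi)\}$.

A *procedure* observes $\mathscr X$ and the functions $f(\cdot,\cdot,\xi^i)$ and $F(\cdot,\cdot,\xi^i)$, $i\le N$, and returns a set $\widehat{\mathscr S}$. It may be randomized and has unlimited computing power. Let $N^*(m,n,\kappa,\gamma)$ be the least $N$ for which some procedure achieves
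$$\operatorname{Prob}\{\mathscr S_0\subset\widehat{\mathscr S}\subset\mathscr S_\gamma\}\ge2/3\tag{5}$$
on every problem satisfying Assumption 2.1. By (4), the SAA set $\{x\in\mathscr X:R_N(x)\le\gamma/2\}$ satisfies both inclusions whenever $\Delta_N\le\gamma/2$.

**2.3. Probabilistic tools.** The following facts can be found in [3, 15]. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. For $\mathcal T\subset[-L,L]^N$, put
$$\operatorname{Rad}(\mathcal T):=\mathbb E\sup_{a\in\mathcal T}\Big|\frac1N\sum_i\sigma_ia_i\Big|.$$
Suppose that $a(z,\xi)$ is jointly Borel and bounded in absolute value by $L$, with $z$ ranging over a Borel subset of a Euclidean space. Then $Z:=\sup_z|N^{-1}\sum_ia(z,\xi^i)-\mathbb Ea(z,\xi)|$ is measurable, and
$$\mathbb EZ\le2\,\mathbb E\operatorname{Rad}\{(a(z,\xi^i))_i:z\},\qquad \operatorname{Prob}\{Z>\mathbb EZ+t\}\le e^{-Nt^2/(2L^2)}.\tag{6}$$
Let $\mathfrak N(\delta)$ be the covering number of $\mathcal T$ in the norm $N^{-1/2}\|\cdot\|$. Then
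$$\operatorname{Rad}(\mathcal T)\le\frac C{\sqrt N}\int_0^L\sqrt{\ln(2\mathfrak N(\delta))}\,d\delta,\qquad \operatorname{Rad}(\mathcal T)\le L\sqrt{\frac{2\ln(2|\mathcal T|)}N},\tag{7}$$
where the second bound applies to finite $\mathcal T$.

## 3. An upper bound on the sample size.

In this section we derive, for problem (1), a quantitative version of the uniform law in [18, Lemma 3.2] that needs no enlargement of the mapping. It rests on the following estimate, which is proved in the appendix.

**Lemma 3.1.** *Let Assumption 2.1 hold and fix $\xi^1,\dots,\xi^N$. For $x\in U$ and unit vectors $d\in\mathbb R^m$, let $a_i(x,d)\in[-L,L]$ satisfy*
$$|a_i(x,d)-a_i(\tilde x,\tilde d)|\le L(\|x-\tilde x\|+\|d-\tilde d\|)\quad\text{whenever }\tau(x,\xi^i)=\tau(\tilde x,\xi^i).$$
*Then $\operatorname{Rad}\{(a_i(x,d))_i:x,d\}\le CL\sqrt{mn/N}$.*

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\alpha\in(0,1)$. Each of the following holds with probability at least $1-\alpha$:*

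(i) $\displaystyle\ \sup_{x\in\mathscr X}|R_N(x)-R(x)|\le\Delta_N\le C\sqrt{\frac{mn+\ln(1/\alpha)}N}$;

(ii) $\displaystyle\ \sup_{x\in\mathscr X}\mathbb H\Big(\frac1N\sum_{i=1}^N\mathscr G(x,\xi^i),\mathbb E[\mathscr G(x,\xi)]\Big)\le C\kappa\sqrt{\frac{mn+\ln(1/\alpha)}N}$.

**Proof.** Part (i). Apply (6) to the difference quotients of $v$, which are bounded by $\sqrt2$. It remains to bound the expected Lipschitz constant of $N^{-1}\sum_i\sigma_iv(\cdot,\xi^i)$ on $U$. This constant is the essential supremum of the norm of the gradient.

By Lemma 2.1, $\nabla_xv$ agrees almost everywhere with $g:=\nabla_xf+\nabla_yf\,Y_\tau$. We have $\|g\|\le\sqrt2$, and $g$ is $2$-Lipschitz on each set where $\tau$ is constant. Hence Lemma 3.1 applies to $a_i(x,d)=g(x,\xi^i)d$ with $L=2$.

Part (ii). The Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere. Support functions commute with averages and expectations. By parts (i) and (iv) of Lemma 2.1, the support functions of $\mathscr G(x,\xi^i)$ satisfy Lemma 3.1 with $L=\sqrt2(2+\kappa)\le5\kappa$. Now use (6). □

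If $\kappa=1$, then $M=I$ and $\tau$ is determined by only $n$ affine functions. The same proof then replaces $mn$ by $m\ln(2n)$. We show next that nothing of this kind is possible for $\kappa>1$.

## 4. An example and the lower bounds.

Throughout this section, $2\le m\le n$, $n\ge165$, $\kappa>1$ and $0<\gamma\le1/20$. The set $\mathscr X$ is the unit ball, and we write $x=(x',x_m)$. Put
$$r:=\lfloor(n-6)/10\rfloor,\qquad p:=\min(m-1,r),\qquad s:=p+4r+3.$$
Then
$$r\ge15,\qquad r\ge n/11,\qquad p\ge m/11,\qquad 2s\le n.\tag{8}$$

The construction has two stages. We first build a function $h$ that reads $pr$ bits from $x'$. Its slopes are very large, so a well conditioned problem can reproduce it only on a very small scale. We then use it to move a kink in the direction $x_m$, where a small displacement changes the gradient by a fixed amount.

**4.1. A family of Walsh functions.** A *label* is a triple
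$$\omega=(j,a,\sigma)\in\{1,\dots,p\}\times\{0,1\}^r\times\{-1,1\}.$$
Write $\bar\omega:=(j,a,-\sigma)$, and let $P_0$ be the uniform distribution on labels. With $\ell:=2^{r+1}p$, define successively
$$\begin{aligned}
w&:=\sum_{l=1}^p\big(\ell x_l-2^r\mathbf 1_{\{l\ne j\}}\big)_+,\\
w_l&:=w-\sum_{i=l+1}^{r-1}2^i\beta_i,\qquad\beta_l:=(w_l-2^l+1)_+-(w_l-2^l)_+\qquad(l=r-1,\dots,0),\\
\nu&:=\sum_{l=0}^{r-1}(\beta_l+a_l-1)_+,\\
\chi&:=1-2\nu_++4\sum_{l=1}^{r-1}(-1)^{l+1}(\nu-l)_+,\\
h(x',\omega)&:=(\chi+\sigma)_+-(\chi-\sigma)_+-\sigma.
\end{aligned}\tag{9}$$
These formulas use $p+4r+2=s-1$ positive parts, and $\omega$ enters only through additive constants. The last line is $\sigma$ times the truncation of $\chi$ to $[-1,1]$. Hence, for every $x'$,
$$|h(x',\omega)|\le1,\qquad h(x',\bar\omega)=-h(x',\omega).\tag{10}$$

For $k\in\mathcal K:=\{0,\dots,2^r-1\}^p$, let $x'(k):=(k_1/\ell,\dots,k_p/\ell,0,\dots,0)$. This point has norm at most $1/2$. At $x'(k)$ we have $w=k_j$, the numbers $\beta_l=\beta_l(k_j)$ are the binary digits of $k_j$, and $\chi=(-1)^\nu$. Therefore
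$$h_k(\omega):=h(x'(k),\omega)=\sigma(-1)^{\sum_la_l\beta_l(k_j)}.$$
Averaging over the label gives
$$\mathbb E_0[h_k]=0,\qquad\mathbb E_0[h_kh_{k'}]=\frac{\#\{j:k_j=k_j'\}}p.\tag{11}$$
For $\delta\in[0,1]$, let $P_{k,\delta}$ have density $1+\delta h_k$ with respect to $P_0$. Under this distribution $h_k$ has mean $\delta$.

**Lemma 4.1.** *If $N\delta^2\le pr/4$, then the total variation distance between $P_0^{\otimes N}$ and $|\mathcal K|^{-1}\sum_kP_{k,\delta}^{\otimes N}$ is at most $e^{-r/8}$.*

**Proof.** Let $\Lambda$ be the density of the mixture with respect to $P_0^{\otimes N}$. Let $k,k'$ be independent and uniform on $\mathcal K$. By (11),
$$\mathbb E_0[\Lambda^2]=\mathbb E_{k,k'}\Big(1+\frac{\delta^2}p\#\{j:k_j=k_j'\}\Big)^N\le\big(1+2^{-r}e^{N\delta^2/p}\big)^p\le\exp(p2^{-r}e^{r/4}).$$
Since $r\ge15$, we have $p\le r\le e^{0.19r}$, and hence $p2^{-r}e^{r/4}\le e^{-r/4}$. It follows that $\mathbb E_0[(\Lambda-1)^2]\le2e^{-r/4}$. The total variation distance equals $\frac12\mathbb E_0|\Lambda-1|$, so the Cauchy-Schwarz inequality completes the proof. □

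**4.2. A complementarity problem close to the identity.** A *scenario* is a triple $\xi=(\omega,\zeta^1,\zeta^2)$ with $\zeta^1,\zeta^2\in[0,1]^s$. We extend $P_0$ and $P_{k,\delta}$ to scenarios by taking $(\zeta^1,\zeta^2)$ uniform and independent of $\omega$. This does not affect Lemma 4.1.

**Lemma 4.2.** *There are a linear function $f(x,y)$, a fixed symmetric matrix $M$, a fixed matrix $A$ and a bounded vector $q(\xi)$ that satisfy Assumption 2.1 and have the following properties.*

(i) *Under $P_0$, we have $\vartheta(x)=2\gamma x_m$ and $\mathbb E[\mathscr G(x,\xi)]=\{\nabla\vartheta(x)\}$ for all $x$.*

(ii) *Let $Q$ be any probability measure on scenarios such that $\mathbb E_Q[h_k]\ge10\gamma$ for some $k\in\mathcal K$. Then $\mathbb E_Q[v(\cdot,\xi)]$ has a local minimizer on $\mathscr X$ with $|x_m|\le\gamma$.*

**Proof.** List the positive parts in (9) in their order of computation as $z_1,\dots,z_{s-1}$. For a real parameter $t$, append $z_s:=(t-h(x',\omega))_+$. The resulting vector $z^0$ satisfies
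$$z^0=(Wz^0+Bx'+te_s+b(\omega))_+,\tag{12}$$
where $W$ is strictly lower triangular, and $W$ and $B$ do not depend on $\omega$.

For $\theta>0$, let $T:=\operatorname{diag}(\theta,\theta^2,\dots,\theta^s)$ and $W_\theta:=TWT^{-1}$. Then $W_\theta\to0$ as $\theta\to0$. Consider the following problem in $\mathbb R^s$:
$$0\le y\ \perp\ (I-W_\theta-W_\theta^T)y-TBx'-\tfrac12x_me_s-T(b(\omega)+\theta\zeta)\ge0.\tag{13}$$

Form (2) from two copies of (13), one with data $(\omega,\zeta^1)$ and one with data $(\bar\omega,\zeta^2)$. For the remaining $n-2s$ indices take $F_i=y_i+1$. Finally multiply $F$ by $\mu:=\min(\sqrt\kappa,5/4)$, which does not change the solution. As $\theta\to0$, we have $M\to\mu I$ and $\|A\|\to\mu/\sqrt2<1$. Since $1<\mu<\kappa$, Assumption 2.1(a) holds for small $\theta$. The objective
$$f(x,y):=2\gamma x_m+\tfrac12(y_s-y_{2s})$$
satisfies Assumption 2.1(b).

Part (i). Under $P_0$ the two blocks have the same distribution, so their contributions to $\vartheta$ cancel. Their right-hand side has a density, and the remaining indices satisfy $y_i=0<F_i$. By Lemma 2.1(iii), for each $x$ we have $\mathscr G(x,\xi)=\{\nabla_xv(x,\xi)\}$ almost surely. Dominated convergence gives $\mathbb E[\nabla_xv]=\nabla\vartheta$.

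Part (ii). Substitute $y=Tz$ and $x_m=2\theta^st$ in (13). The problem becomes
$$z=(Wz+E_\theta z+Bx'+te_s+b(\omega)+\theta\zeta)_+,$$
where $E_\theta:=T^{-1}W_\theta^TT$. Its nonzero entries are $(E_\theta)_{il}=\theta^{2(l-i)}W_{li}$ with $l>i$, so $E_\theta\to0$. Subtracting (12) gives, with absolute values and inequalities taken entrywise,
$$(I-|W|)\,|z-z^0|\le|E_\theta|\,|z-z^0|+|E_\theta|\,|z^0|+\theta\mathbf 1.$$
The matrix $(I-|W|)^{-1}=\sum_{l<s}|W|^l$ is nonnegative and independent of $\theta$. Multiply by it, take norms, and absorb the first term on the right for small $\theta$. We conclude that $z\to z^0$ uniformly over all scenarios, $\|x'\|\le1$ and $t\in[-1,2]$.

By (10), we can therefore fix $\theta$, independently of $Q$, so that $4\theta^s\le\gamma$ and
$$\Big|\theta^{-s}v(x,\xi)-\Big(4\gamma t+\tfrac12(t-h)_+-\tfrac12(t+h)_+\Big)\Big|\le\frac\gamma2\tag{14}$$
for every scenario and every $x$ in the compact slab
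$$\Sigma:=\{x\in\mathscr X:-1\le t\le2\}.$$

Let $\Phi(x',t)$ be the $Q$-expectation of the expression in large parentheses, and let $\bar h(x'):=\mathbb E_Q[h(x',\omega)]$. Since $|h|\le1$,
$$\Phi(x',-1)=-4\gamma,\qquad\Phi(x',1)=4\gamma-\bar h(x'),\qquad\Phi(x',2)=8\gamma-\bar h(x').$$
The point with $x'=x'(k)$ and $t=1$ belongs to $\Sigma$ and has $\Phi\le-6\gamma$. By (14), no minimizer of $\mathbb E_Q[v]$ on $\Sigma$ has $t=-1$.

Moving from $(x',2)$ to $(x',1)$ preserves feasibility and lowers $\Phi$ by $4\gamma$. Thus no minimizer has $t=2$ either. Every minimizer on $\Sigma$ is consequently a local minimizer on $\mathscr X$, and it satisfies $|x_m|\le4\theta^s\le\gamma$. □

**4.3. The lower bounds.** We can now prove our main result.

**Theorem 4.1.** *Let $2\le m\le n$, $n\ge165$, $\kappa>1$ and $0<\gamma\le1/20$. Consider the problem of Lemma 4.2, and let*
$$1\le N\le c\,\frac{mn}{\gamma^2},\qquad c:=5\cdot10^{-6}.$$

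(i) *Under $P_0$, the only Clarke stationary point and the only weak GKKT point of (1) is $-e_m$. Moreover, $R(x)>\gamma$ whenever $|x_m|\le1/2$.*

(ii) *Under $P_0$, with probability at least $1-2e^{-n/352}$, the SAA program (3) has a local minimizer with $|x_m|\le\gamma$.*

(iii) *Under each $P_{k,10\gamma}$, the true problem (1) has a local minimizer with $|x_m|\le\gamma$. Every test of $P_0$ against these distributions that uses $N$ samples errs with probability at least $(1-e^{-n/88})/2$ under $P_0$ or under one of them.*

**Proof.** Part (i). By Lemma 4.2(i), both conditions reduce to $0\in2\gamma e_m+\mathcal N_{\mathscr X}(x)$. The normal cone is $\{0\}$ in the interior and the ray through $x$ on the boundary. Thus $-e_m$ is the only solution, and $R(x)\ge2\gamma\sqrt{1-x_m^2}$.

Part (ii). By (8), $N\le pr/(1600\gamma^2)$. Hence
$$\delta:=\min\big(1,\sqrt{pr/(4N)}\big)\ge20\gamma.$$
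Let $\mathcal E$ be the event that $N^{-1}\sum_ih_k(\omega^i)\ge\delta/2$ for some $k\in\mathcal K$.

Under $P_{k,\delta}^{\otimes N}$, this event has probability one if $\delta=1$. Otherwise, by Hoeffding's inequality, it fails with probability at most $e^{-N\delta^2/8}=e^{-pr/32}$. The same bound holds under the mixture. Lemma 4.1 now gives
$$P_0^{\otimes N}(\mathcal E)\ge1-e^{-pr/32}-e^{-r/8}\ge1-2e^{-n/352}.$$
On $\mathcal E$, apply Lemma 4.2(ii) to the empirical measure.

Part (iii). Apply Lemma 4.2(ii) with $Q=P_{k,10\gamma}$ to obtain the local minimizer. Lemma 4.1 applies with $\delta=10\gamma$. For any test, the error probability under $P_0$ and the average error probability under the alternatives therefore sum to at least $1-e^{-r/8}\ge1-e^{-n/88}$. □

**Corollary 4.1.** *For $2\le m\le n$, $n\ge165$, $\kappa>1$ and $0<\gamma\le1/20$,*
$$c\,\frac{mn}{\gamma^2}\le N^*(m,n,\kappa,\gamma)\le C\,\frac{mn}{\gamma^2},$$
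*and SAA attains the upper bound.*

**Proof.** The upper bound follows from Theorem 3.1(i). Given a procedure satisfying (5), reject $P_0$ when $\widehat{\mathscr S}$ contains a point with $|x_m|\le1/2$. By parts (i) and (iii) of Theorem 4.1, this test errs with probability at most $1/3$ under every distribution concerned. Since $(1-e^{-n/88})/2>1/3$, we must have $N>c\,mn/\gamma^2$. □

Part (ii) of Theorem 4.1 also holds for the smoothed SAA programs of [18, §5] when the smoothing parameter $\epsilon$ is small. Indeed, both smoothing functions used there give $\hat y,\hat F>0$ and $\hat y_i\hat F_i\le\epsilon^2$. Thus
$$\|\hat y-y\|^2\le(\hat y-y)^T(\hat F-F)\le n\epsilon^2.$$
If $\sqrt n\,|\epsilon|\le\theta^s\gamma/4$, then (14) holds for the smoothed integrand with $3\gamma/4$ on the right. This is enough for the rest of the proof, and the restriction on $\epsilon$ does not depend on $N$.

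The condition $m\le n$ serves to keep $A$ deterministic. If $A$ may be random, replace the first line of (9) by $w=(\ell x_j)_+$, and take $p=m-1$ and $s=4r+4$. The proofs then require only $p\le e^{0.19r}$. Hence Corollary 4.1 also holds for $2\le m\le e^{n/60}$.

We point out two limits of Theorem 4.1. The minimizers that it produces lie in a very thin slab, and we do not claim that a particular solver will reach them. Also, the bound for arbitrary procedures concerns the whole stationary set. It does not exclude a method that finds one approximately stationary point with fewer samples.

## 5. A scalar decision variable.

The example needs one decision variable to carry the bits and another to cross the kink. We now show that a single variable cannot do both when $\kappa$ is bounded. Lipschitz continuity alone would not imply this, as the univariate counterexample in [13] shows.

Let $m=1$, fix $\xi$, and write $y(x)$ for $y(x,\xi)$. Call $x$ *regular* if $\tau$ is constant near $x$. All but finitely many points are regular. The next lemma bounds the number of substantial changes of slope independently of $n$.

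**Lemma 5.1.** *Let Assumption 2.1(a) hold with $m=1$, and let $0<\eta\le1$. Consider pairwise disjoint compact intervals $[x_j^-,x_j^+]$ with regular endpoints such that $\|y'(x_j^+)-y'(x_j^-)\|\ge\eta$. Their number is at most a constant $K(\kappa,\eta)$ satisfying*
$$\ln K(\kappa,\eta)\le\exp\big(C\kappa^2\ln^2(2\kappa/\eta)\big).$$

**Proof.** Put $\Gamma:=I-M/\kappa^2$ and $b:=-A/\kappa^2$. Then
$$y(x)=u(x)_+,\qquad u(x):=\Gamma y(x)+bx-q/\kappa^2.$$
Here $\|b\|\le1$ and $\|\Gamma\|\le\sqrt{1-\kappa^{-2}}\le\rho:=1-1/(2\kappa^2)$. Let $\delta:=\eta/(13\kappa^2)$.

*Step 1. Secants from a fixed point.* Fix $x_0$, put $u^0:=u(x_0)$, and for $t>0$ define
$$Y(t):=\frac{y(x_0+t)-y(x_0)}t,\qquad\varphi_t(w):=\frac{(u^0+tw)_+-u^0_+}t.$$
Then $\|Y(t)\|\le1$ and $Y(t)=\varphi_t(\Gamma Y(t)+b)$.

The map $\varphi_t$ is $1$-Lipschitz. For fixed $w$, its $i$th coordinate lies between $0$ and $w_i$. That coordinate is continuous in $t$, and it is nondecreasing by convexity. Hence the squared increments of $\varphi_t(w)$ along any increasing sequence of values of $t$ sum to at most $\|w\|^2$.

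Let $\lambda:=(1-\rho)\delta/2$. Starting from the limit at $t=0$, make a cut each time $\varphi_t(w)$ reaches distance $\lambda$ from its value at the previous cut. This divides $(0,\infty)$ into at most $1+\|w\|^2/\lambda^2$ intervals, on each of which $\varphi_t(w)$ is within $\lambda$ of a constant.

Suppose that $\|Y(t)-\bar Y\|\le\varepsilon\le1$ on some interval. Then $w:=\Gamma\bar Y+b$ satisfies $\|w\|\le3$, and $\|Y(t)-\varphi_t(w)\|\le\rho\varepsilon$ there. We can thus divide the interval into at most $1+9/\lambda^2$ pieces, on each of which $Y$ is within $\rho\varepsilon+\lambda\le1$ of a constant.

Start with $\bar Y=0$ and $\varepsilon=1$, and repeat this refinement $l_0:=\lceil2\kappa^2\ln(2/\delta)\rceil$ times. The final error is at most $\rho^{l_0}+\delta/2\le\delta$. We obtain a partition of $(0,\infty)$ into at most
$$J:=(1+144\kappa^4/\delta^2)^{l_0}$$
intervals, which we call *cells*. On each cell, $Y$ is within $\delta$ of a constant $\bar Y$.

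*Step 2. From secants to derivatives.* Fix a cell and put $w:=\Gamma\bar Y+b$. Let $t$ belong to the cell, with $x_0+t$ regular. The vector
$$V:=\Gamma Y(t)+b=\frac{u(x_0+t)-u^0}t$$
satisfies $\|V-w\|\le\delta$. Let $D$ be the diagonal indicator matrix of the positive coordinates of $u(x_0+t)$. At this point $y'=D(\Gamma y'+b)$, so
$$y'-Y=D\Gamma(y'-Y)+DV-Y,\qquad DV-Y=\frac{u^0_+-Du^0}t.$$

A nonzero coordinate of $DV-Y$ has absolute value $|u_i^0|/t$. It can occur only if $u_i^0\,u_i(x_0+t)\le0$, which implies $|u_i^0|\le t|V_i|$. If in addition $|u_i^0|>2t|w_i|$, then $|u_i^0|/t\le2|V_i-w_i|$. Consequently
$$\|y'(x_0+t)-Y(t)\|\le2\kappa^2\sqrt{4\delta^2+\Psi(t)},\qquad\Psi(t):=\sum_{i:\ |u_i^0|\le2t|w_i|}\frac{|u_i^0|^2}{t^2}.$$
Call $t$ *good* if $\Psi(t)\le\delta^2$. For good $t$,
$$\|y'(x_0+t)-\bar Y\|\le6\kappa^2\delta<\eta/2.\tag{15}$$

*Step 3. Intervals at separated scales.* Mark one point in each of the given intervals. Call a subfamily *separated* if its intervals lie strictly on one side of $x_0$, and the distances of their marks from $x_0$ differ pairwise by a factor of at least $2$. We bound the size of such a subfamily. By reflection, we may suppose that it lies to the right of $x_0$.

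In the variable $t$, a range $[t_0,2t_0)$ contains at most one mark. At most one further interval enters this range from each side. The range therefore contains at most four endpoints.

Fix a cell. A coordinate with $u_i^0w_i\ne0$ contributes to $\Psi(t)$ only for $t\ge|u_i^0|/(2|w_i|)$, and the other coordinates contribute zero. Summing over dyadic ranges that start at this threshold gives
$$\sum_{\text{endpoints }t\text{ in the cell}}\Psi(t)\le\sum_i4\sum_{l\ge0}4^{1-l}w_i^2=\frac{64}3\|w\|^2\le192.$$
Thus at most $192J/\delta^2$ endpoints fail to be good. At most $J$ intervals have their endpoints in different cells. By (15), no interval has two good endpoints in the same cell. A separated subfamily therefore has at most $H:=\lceil193J/\delta^2\rceil$ members, whatever $x_0$ may be.

*Step 4. Extraction of separated scales.* Suppose that there are more than $4^{2H}$ intervals. Let $Z_0$ be the set of marks. Given $Z_l$, divide its convex hull into four equal closed intervals, and let $Z_{l+1}$ consist of the points of $Z_l$ in a most populated one. Each of $Z_0,\dots,Z_{2H}$ has at least two points.

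Choose $x_0\in Z_{2H}$, and let $z_l$ be a point of $Z_l$ farthest from $x_0$. Then
$$0<|z_{l+1}-x_0|\le\tfrac14\operatorname{diam}Z_l\le\tfrac12|z_l-x_0|.$$
The $2H+1$ intervals marked by $z_0,\dots,z_{2H}$ avoid $x_0$, because $x_0$ marks a different interval. At least $H+1$ of them lie on the same side of $x_0$, which contradicts Step 3. Hence we may take $K=4^{2H}$, and the stated estimate follows from the definitions of $H$ and $J$. □

**Theorem 5.1.** *Let Assumption 2.1 hold with $m=1$, and let $0<\gamma\le1$. For every $n$ and every $N\ge\exp(C\kappa^2\ln^2(2\kappa/\gamma))$,*
$$\operatorname{Prob}\{\Delta_N>\gamma\}\le e^{-N\gamma^2/16}.$$
*In particular, $\sup_nN^*(1,n,\kappa,\gamma)<\infty$.*

**Proof.** Let $\eta:=\gamma/32$ and $K:=K(\kappa,\eta)$. For fixed $\xi$, scan the open intervals of regular points from left to right and collect them into groups. Start a new group whenever $y'$ differs by at least $\eta$ from its value on the first interval of the current group.

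Joining the first intervals of successive groups produces disjoint intervals of the kind considered in Lemma 5.1. Hence there are at most $K+1$ groups. On each group, $y'$ has oscillation at most $2\eta$.

Superimpose these partitions for $\xi^1,\dots,\xi^N$, together with a grid of mesh at most $\eta$. This divides $U$ into at most $NK+5/\eta$ intervals. On each of them, apart from finitely many points, every derivative
$$\nabla_xv(\cdot,\xi^i)=\nabla_xf+\nabla_yf\,y'$$
has oscillation at most $4\eta$ and absolute value at most $\sqrt2$.

Symmetrize as in the proof of Theorem 3.1(i), and apply the second bound in (7) to one representative point from each interval. This gives
$$\mathbb E\Delta_N\le8\eta+4\sqrt{\frac{\ln(2NK+10/\eta)}N}.$$
For the stated values of $N$, with $C$ large enough, the right-hand side is at most $\gamma/2$. The tail bound in (6), with $L=\sqrt2$ and $t=\gamma/2$, proves the inequality. Applying it with $\gamma/2$ in place of $\gamma$ and using (4) proves the last assertion. □

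We do not claim that the dependence on $\kappa$ and $\gamma$ in Theorem 5.1 is sharp. For fixed $\kappa>1$ and $\gamma\le1/20$, however, the growth in $n$ is now determined: the required sample size is bounded for $m=1$ and linear for every fixed $m\ge2$.

## Appendix.

**Proof of Lemma 3.1.** We use the random extraction argument of Dudley [6]. Recall that $H\ge m$ affine functions on $\mathbb R^m$ have at most
$$\sum_{l=0}^m2^l\binom Hl\le(2eH/m)^m$$
sign vectors in $\{-,0,+\}^H$.

Let $0<\delta\le1$. Choose a maximal set of points of $U$ such that any two have different patterns $\tau(\cdot,\xi^i)$ for more than $\delta^2N$ indices $i$. Let $T$ be its cardinality, and put $z:=(\ln T)/m$.

Suppose that $z\ge1$. Draw $k:=\lceil2\delta^{-2}\ln T\rceil$ indices independently and uniformly, and observe that $m\le k\le3mz/\delta^2$. A given pair of points has equal patterns at all the drawn indices with probability at most $(1-\delta^2)^k\le T^{-2}$. Some draw therefore distinguishes all pairs. By Lemma 2.1(ii),
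$$T\le(2ekn2^n/m)^m,$$
and so
$$z\le\ln z+\ln(6en2^n/\delta^2).$$
Since $\ln z\le z/2$, we obtain $\ln T\le Cm(n+\ln(1/\delta))$. This bound also holds when $z<1$.

By maximality, each $x\in U$ can be assigned to a chosen point whose patterns differ from those of $x$ at no more than $\delta^2N$ indices. Refine this classification by partitioning $U$ and the unit sphere into at most $(C/\delta)^m$ sets each, of diameter at most $\delta$. The pairs $(x,d)$ then fall into at most $\exp(Cm(n+\ln(1/\delta)))$ classes.

Two pairs in one class have different patterns at no more than $2\delta^2N$ indices. Hence
$$\frac1N\sum_i|a_i(x,d)-a_i(\tilde x,\tilde d)|^2\le(2L\delta)^2+2\delta^2(2L)^2\le(4L\delta)^2.$$
Thus $\ln\mathfrak N(4L\delta)\le Cm(n+\ln(1/\delta))$, and the first bound in (7) gives the result. □

## References

[1] Balcan, M.-F., A. T. Nguyen, D. Sharma. 2023. New bounds for hyperparameter tuning of regression problems across instances. *Adv. Neural Inform. Processing Systems* **36**.

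[2] Bartlett, P. L., N. Harvey, C. Liaw, A. Mehrabian. 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Machine Learn. Res.* **20**(63) 1–17.

[3] Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press, Oxford, UK.

[4] Clarke, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley, New York.

[5] Cottle, R. W., J.-S. Pang, R. E. Stone. 1992. *The Linear Complementarity Problem*. Academic Press, Boston.

[6] Dudley, R. M. 1978. Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

[7] Foster, D. J., A. Sekhari, K. Sridharan. 2018. Uniform convergence of gradients for non-convex learning and optimization. *Adv. Neural Inform. Processing Systems* **31**.

[8] Ingster, Yu. I., I. A. Suslina. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

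[9] Murty, K. G. 1978. Computational complexity of complementary pivot methods. *Math. Programming Stud.* **7** 61–73.

[10] Ralph, D., H. Xu. 2011. Convergence of stationary points of sample average two-stage stochastic programs: A generalized equation approach. *Math. Oper. Res.* **36** 568–592.

[11] Ruan, F. 2024. Subgradient selection convergence implies uniform subdifferential set convergence: And other tight convergences rates in stochastic convex composite minimization. arXiv:2405.10289.

[12] Shapiro, A., H. Xu. 2008. Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. *Optimization* **57** 395–418.

[13] Tian, L., J. O. Royset. 2025. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[14] Tian, L., J. O. Royset. 2026. Lipschitzian SLLNs for random functions. arXiv:2607.20411.

[15] van der Vaart, A. W., J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer, New York.

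[16] Wang, P., M. Díaz, L. Jiang. 2026. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[17] Xie, X., H. S. Seung. 2003. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Comput.* **15** 441–454.

[18] Xu, H., F. Meng. 2007. Convergence analysis of sample average approximation methods for a class of stochastic mathematical programs with equality constraints. *Math. Oper. Res.* **32** 648–668.
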